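# The size of a complete description of the p-cycle polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q_p^n$ be the convex hull of the incidence vectors of the simple directed cycles with $p$ arcs in the complete directed graph on $n$ nodes. We prove that, for all sufficiently large $n$ and every $3\le p\le n$, the largest coefficient needed in an integral description of $Q_p^n$ is $p^{\Theta(n^2)}$, and so is the number of facets. The implied constants are absolute. When $\log p/\log\log n\to\infty$, the largest coefficient is $p^{(1/2+o(1))n^2}$, so Hadamard's bound is attained in the exponent. We prove the corresponding results for undirected cycles as well. In particular, the largest facet coefficients of the asymmetric and symmetric traveling salesman polytopes are $n^{(1/2+o(1))n^2}$ and $n^{(1/4+o(1))n^2}$.

*Keywords:* p-cycle; Traveling salesman; Facet coefficients; p-circuit

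## 1. Introduction

The aim of this paper is to determine how large a complete linear description of the $p$-cycle polytope $Q_p^n$ must be. Hartmann and Özlük [8] found several classes of facets of this polytope, which for $p=n$ is the asymmetric traveling salesman (ATS) polytope. They raised the prospect of a complete description for each fixed $p$, while warning that it would be complicated already for $p=6$. For fixed $p$ there are only polynomially many vertices, and small extended formulations are known for cycles of logarithmic length [10].

We show that a complete description is nevertheless as large as the elementary upper bounds allow, up to a constant factor in the exponent. For large $n$ and every $3\le p\le n$, both the largest facet coefficient and the number of facets are $p^{\Theta(n^2)}$. Thus even the 3-cycle polytope needs coefficients with $\Theta(n^2)$ digits. When $p$ exceeds every fixed power of $\log n$, we find the number of digits asymptotically. This covers both traveling salesman polytopes. For smaller $p$ we do not determine the constant in the exponent.

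Further facets of cycle polytopes with length restrictions are given by Kaibel and Stephan [11] and, for triangles, by Maurras and Nguyen [12]. For general 0/1-polytopes in dimension $d$, the largest facet coefficient is $d^{d/2}2^{-O(d)}$. This follows from work of Håstad [9] and Alon and Vũ [1] (see [16, Section 5]). Superexponential numbers of facets were first obtained by Bárány and Pór [2], and Castillo and Ferroni [5] have recently reached $(d-O(\log d))!$. Such examples can be transferred to the ATS polytope, since every 0/1-polytope is a face of one (Billera and Sarangarajan [4]; see also Papadimitriou [15]). De Loera and Onn [6] prove a related universality theorem for three-way tables. However, a transfer that spends a node on each coordinate has $d\le n$, and so yields only $O(n\log n)$ digits. We are not aware of earlier lower bounds of order $n^2\log p$. To reach that order, a constant fraction of all arcs must serve as coordinates, although each cycle sees only $p$ of them.

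Section 2 states the main theorems, proves the upper bounds and prepares the tools. Section 3 gives three constructions, for bounded, short and long cycles. Section 4 treats related polytopes and draws consequences for cost vectors and lifting.

## 2. Basic results

Throughout, $Q$ denotes either $Q_p^n$, with $m=n(n-1)$, or its undirected version, the $p$-circuit polytope, with $m=\binom n2$. We speak of cycles and arcs in both cases and identify cycles with their incidence vectors. For a polytope $P$, let $f(P)$ be the number of facets. Let $\Delta(P)$ be the least integer such that every facet is induced by an inequality $ax\le a_0$ with $a$ integral and $\|a\|_\infty\le\Delta(P)$. Any of the equivalent forms of an inequality may be used.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $3\le p\le n$,*
$$p^{cn^2}\le\Delta(Q)\le(p+1)^{m/2},\qquad p^{cn^2}\le f(Q)\le(e(p+1))^m .$$

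**Theorem 2.** *For $n\ge n_0$ and $3\le p\le n$,*
$$\Delta(Q)\ge\bigl(p/\lceil\log_2n\rceil^{10}\bigr)^{m/2}.$$
*Hence $\log\Delta(Q)=(\tfrac12+o(1))\,m\log p$ whenever $\log p/\log\log n\to\infty$.*

The upper bounds are standard.

**Lemma 3.** *If $P\subset\mathbb R^m$ is a 0/1-polytope whose vertices have at most $p$ ones, then $\Delta(P)\le(p+1)^{m/2}$ and $f(P)\le(e(p+1))^m$.*

**Proof.** Let $d=\dim P$, and project $P$ injectively onto $d$ coordinates. A facet contains $d$ affinely independent vertices $v$. Its coefficients can be taken to be maximal minors of the matrix with rows $(v,1)$, and Hadamard's inequality bounds these by $(p+1)^{d/2}$. The average of these vertices lies in the relative interior of the facet, so their sum determines the facet. There are at most $\binom{mp+m}{m}$ possible sums. □

Since the coordinates sum to $p$ on $Q$, the slack of an inequality is a linear function there. Inequalities inducing the same facet have proportional slacks. In an integral form with $\|a\|_\infty\le\Delta$, the slacks of cycles are integers between $0$ and $2p\Delta$. Therefore,
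$$\text{if two positive slacks of a facet have ratio }\rho,\text{ then }\Delta(Q)\ge\rho/2p. \tag{1}$$

We will obtain large ratios by linking small set systems. A *pattern* is a family of subsets of a set consisting of an input $\alpha$, an output $\omega$ and $q$ inner elements. It must contain $\emptyset$, $\{\alpha\}$ and $\{\omega\}$. A *solution* is a vector $z$ such that $z_\alpha=1$, $z_\omega>0$, and $z(S)\ge0$ for every set $S$ of the pattern, and such that any vector vanishing on all sets of the pattern on which $z$ vanishes is a multiple of $z$. A *chain of length $b$* is the union of $b$ copies of a pattern, with the output of each copy identified with the input of the next.

Suppose that the ground set $U$ of a chain consists of arcs. A face $F$ of $Q$ *realizes* the chain if:

(i) the sets $C\cap U$, for vertices $C$ of $F$, are exactly the sets of the chain;

(ii) there are vectors $\xi_e$ $(e\in U)$ such that each set $S$ of the chain equals $C_S\cap U$ for a vertex $C_S$ of $F$ for which $C_S-\sum_{e\in S}\xi_e$ is a linear combination of vertices of $F$ disjoint from $U$.

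**Lemma 4.** *Suppose that a pattern has $\nu$ solutions, one of them with $z_\omega=\rho$. If a face of $Q$ realizes its chain of length $b$, then $f(Q)\ge\nu^b$ and $\Delta(Q)\ge\rho^b/2p$.*

**Proof.** Choose a solution for each copy, and scale them to agree on shared elements. This gives a vector $z$ on $U$, and $zx\ge0$ is valid on $F$ by (i). Let $F'$ be the face of $F$ where $zx=0$. It does not contain $C_{\{\alpha\}}$, where $\alpha$ is the first input, so some facet of $Q$ contains $F'$ but not $C_{\{\alpha\}}$.

Let $\sigma$ be the slack of this facet and put $z'_e=\sigma(\xi_e)$. By (ii), $\sigma(C_S)=z'(S)$. Thus $z'$ vanishes on every set on which $z$ does, and so it is a multiple of $z$ on each copy. The multiples agree, because $z$ is nonzero on shared elements, and they are positive. Hence the facet determines the sets on which $z$ vanishes, and therefore the chosen solutions. Finally, apply (1) to the first input and the last output. □

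A *slice* is a family of the form $\{S:S_0\subseteq S\subseteq S_1,\ |S|=j\}$. The first pattern below is a variant of the constructions in [9,1]. The second is a polar permutahedron with a few extra coordinates; it gives a bound of the same form as [5], and we claim no novelty for it.

**Lemma 5.** *For every sufficiently large power of two $q$, there is a pattern having a solution with $z_\omega\ge(q/32)^{q/2}$, and a pattern having at least $(q/3)^q$ solutions. Each is a union of $O(q)$ slices, and is the range of a Boolean circuit of size $O(q\log^2q)$.*

**Proof.** Write $q=2\cdot2^\kappa$. The inner elements of the first pattern are the pairs $(t,X)$ with $t\in\{1,2\}$ and $X\subseteq\{1,\dots,\kappa\}$. Put
$$U_t(A)=\{(t,X):X\supseteq A\},\qquad O_t(A)=\{(t,X):|X\cap A|\text{ odd}\}.$$
List the sets of size at least three as $A_1,\dots,A_\ell$, in order of nondecreasing size. Besides the three compulsory sets, the pattern consists of:

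- $U_1(A)$ for $|A|\le2$, and $U_2(A)$ for $1\le|A|\le2$;
- $\{\alpha\}\cup U_2(\emptyset)$ and $U_2(\emptyset)\cup U_1(A_1)$;
- $O_1(A_i)\cup U_2(A_i)$ and $O_2(A_i)\cup U_1(A_{i+1})$ for $1\le i\le\ell$, where $U_1(A_{\ell+1})$ means $\{\omega\}$.

Require $z$ to vanish on the listed sets, with $z_\alpha=1$. The numbers $y_t(A)=z(U_t(A))$ determine the inner values of $z$ bijectively, by Möbius inversion. The binomial theorem gives
$$z(O_t(A))=\sum_{\emptyset\ne B\subseteq A}(-2)^{|B|-1}y_t(B). \tag{2}$$
The equations therefore determine successively the terms of the sequence
$$y_1(A_1)=1,\ y_2(A_1),\ y_1(A_2),\ \dots,\ y_2(A_\ell),\ z_\omega .$$
Suppose that absolute values have at least doubled at each step up to $y_t(A_i)$. In (2) for $A=A_i$, the proper subsets then contribute at most half as much as $B=A_i$, in absolute value. So the next term is $y_t(A_i)$ multiplied by a number of sign $(-1)^{|A_i|}$ and absolute value at least $2^{|A_i|-2}\ge2$. By induction,
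$$z_\omega\ge\prod_{i}4^{|A_i|-2}\ge\prod_{A}4^{|A|-2}=(q/32)^{q/2},$$
where the last product is over all subsets $A$ of $\{1,\dots,\kappa\}$.

The second pattern has inner elements $u_k,v_k$ for $0\le k\le2\log_2q$, and a set $I$ of remaining inner elements. Its sets $\{u_k,v_k\}$, $\{\alpha,u_0,\dots,u_{k-1},v_k\}$ and $\{\omega,v_0\}$ force $z(u_k)=2^k$, $z(v_k)=-2^k$ and $z_\omega=1$ when $z$ vanishes on them. For each $S\subseteq I$, also include the union of $S$ with those $v_k$ for which $2^k$ occurs in the binary expansion of $\binom{|S|+1}2$. Any bijection $z:I\to\{1,\dots,|I|\}$ satisfies $z(S)\ge\binom{|S|+1}2$. Equality holds on its initial segments, and these equations determine it. This gives $|I|!\ge(q/3)^q$ solutions.

The claim about slices is immediate. A set of the first pattern is specified by $O(\log q)$ bits, which can be read from a table with $O(q)$ entries; each membership test then takes $O(\log q)$ operations. For the second pattern, one counts the elements of $S$ and computes $\binom{|S|+1}2$. □

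We construct faces by *imposing* inequalities, that is, by setting to equality an inequality valid on the current face. In this way we can delete arcs and force nodes to be visited. Our graphs have directed *links* and undirected *edges*. In the directed case an edge stands for two opposite arcs. In the undirected case the directions of links are forgotten.

A *ring* is a cycle of edges, its *core*, in which one edge may be replaced by several parallel paths, called *detours*. A ring has fewer than $p$ nodes. Only core nodes have arcs to the outside, and the ends of the replaced edge have none. A *gate* is a pair of adjacent core nodes whose other two core neighbors have no outside arcs. All outside arcs at a gate are links into its first node or out of its second. This device goes back to Noon and Bean [14].

**Lemma 6.** *There is a face on which every cycle either avoids a given ring or passes through it exactly once. In the latter case it uses all core edges but one, and exactly one detour if there are any. If one end of the pass is in a gate, its two ends form that gate.*

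**Proof.** Let $W$ be the node set of the ring, $\delta(W)$ the set of arcs with exactly one end in $W$, and $y_v$ the linear function indicating that $v$ is visited. For every core node $v$, impose $x(\delta(W))\ge2y_v$. This is the one-sided min-cut inequality of [8], valid because $|W|<p$. A cycle meeting $W$ now crosses its boundary twice and visits all core nodes. It cannot use two detours, since they form a cycle. Its pass is thus a Hamilton path of the core, whose ends are adjacent and have outside arcs. □

We always restrict to these faces. In both the directed and the undirected case, gates then behave as the nodes of a directed graph, and gates of the same ring exclude each other.

## 3. Facets with large coefficients

### 3.1. Cycles of bounded length

Here we place a long chain of Möbius bands along a path in the hexagonal lattice. Such chains are a familiar way to produce large torsion (compare [13]).

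**Theorem 7.** *For each fixed $p\ge3$, both $\Delta(Q)$ and $f(Q)$ are $2^{\Omega(n^2)}$.*

**Proof.** Consider a graph with nodes of three colors and with links from color $i$ to color $i+1$ modulo 3. Replace each node of the third color by a path on $p-2$ nodes. For $p>3$, a $p$-cycle traverses at most one of these paths, and we impose that it traverses one. The resulting face is linearly isomorphic to the convex hull of the triangles of the original graph. So it suffices to work with triangles.

The points of $\mathbb Z^3$ with coordinate sum 0 or 1 form a hexagonal lattice, two points being adjacent when they agree in two coordinates. A box of side $M$ about the origin contains a lattice path $T_0,\dots,T_{b+1}$ with $b=\Omega(M^2)$. Consecutive steps of this path change different coordinates.

Fix a triangulated Möbius band whose core circle is a subcomplex, disjoint from the boundary and with equally many edges. Attach a cone over the core, take the barycentric subdivision, and color the nodes by dimension. The core and the boundary become induced cycles in the same two colors. Choose one of these colors. Give each boundary node of that color a twin of the third color, adjacent to it and to its two boundary neighbors, and fill in the resulting triangles. Replacing these nodes by their twins gives an induced *outer cycle* in a different pair of colors.

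Take such a piece for each $1\le j\le b$. Permute and choose colors so that its core $\gamma_j$ has the two colors indexing the coordinates in which $T_{j-1}$ and $T_j$ agree, and its outer cycle has those in which $T_j$ and $T_{j+1}$ agree. Identify the outer cycle with $\gamma_{j+1}$. We have glued flag complexes along induced subcomplexes, so every 3-clique of the resulting graph $G$ is a 2-simplex.

Next we fold $G$ onto $O(M)$ nodes. Assign boundedly many classes to the pieces, so that pieces at lattice distance at most four have different classes. Let each node belong to the first piece containing it. Map a node of color $i$ in piece $j$ to the tuple consisting of $i$, the $i$th coordinate of $T_j$, the class of $j$, and the name of the node within its piece. The map is injective on the nodes belonging to any set of pieces at pairwise distance at most four. In particular, it is injective on arcs.

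A triangle of the image has three coordinates, say with sum $s$. The quantity $s(s-1)$ is a sum of terms depending on single arcs of the triangle, so we may impose $s(s-1)\ge0$. The coordinates of a remaining triangle form a lattice point $T$. Its arcs come from pieces within distance one of $T$, and their ends belong to pieces within distance two. Hence it comes from a triangle of $G$. Taking $M=\Theta(n)$, we obtain a face whose vertices are exactly the triangles of $G$.

Orient the cores so that $\gamma_{j+1}$ is homologous to $2\gamma_j$ in the band. Each triangle is oriented by its links. In the subdivided cone over $\gamma_j$, at least two triangles have the orientation induced by $\gamma_j$; choose one and call it $t_j$. After the interiors of $t_1,\dots,t_b$ are removed, the complex deformation retracts onto $\gamma_1$, and the boundary of $t_j$ is homologous to $2^{j-1}\gamma_1$. A real cocycle therefore gives an arc weighting with value $2^{j-1}$ on $t_j$ and zero on all other triangles.

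These other triangles thus span a face, and some facet of $Q$ contains this face but not $t_1$. Its slack is also a cocycle, so its values on $t_1,\dots,t_b$ are proportional to $1,2,\dots,2^{b-1}$. Different choices of the $t_j$ give different facets. Thus $f(Q)\ge2^b$, and (1) gives $\Delta(Q)\ge2^{b-1}/2p$. □

### 3.2. Short cycles

For fixed $p$ and large $n$, distant parts of a cycle can communicate through the cardinality constraint. We use it to make all parts agree on a common *phase*. The use of sums and sums of squares is as in Behrend [3].

**Lemma 8.** *Let $K\ge3$, $R\ge2$ and $p\ge(5KR)^5$, and let integers $0\le\mu_r<K$ be given for $0\le r<R$. There is a positive integer $g\le Rp$ with the following property. Let $D$ be a directed graph whose nodes are divided into at most $n/40g$ groups of size at most $g$. Each group is ordinary, marked or leading, and no arc lies within a group. Then $Q$ has a face such that:*

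(a) *its vertices correspond to pairs $(C,r)$, where $C$ is a $K$-cycle of $D$ with exactly one leading node and $\mu_r$ marked nodes;*

(b) *every such pair in which $C$ meets each group at most once occurs;*

(c) *the vertex for $(C,r)$ is $C+\sum_{v\in C}\eta_{v,r}$, where the arcs of $D$ are identified with distinct arcs of the complete graph, the $\eta_{v,r}$ are supported on other arcs, and each $\eta_{v,r}$ has an arc of its own.*

**Proof.** Put $J=3K$ and $\beta=JR$. Write $p=J\ell+\rho$ with $2J\beta^2R^2<\rho\le2J\beta^2R^2+J$. The hypothesis on $p$ gives $\ell>JR\rho$. Let $g=R\lfloor\ell/4\rfloor$.

For each group, take rings $A_i,A'_i$ $(0\le i<R)$ and $B_j$ $(0\le j\le2R-2)$. Each has $\ell$ core nodes, $\lfloor\ell/4\rfloor$ gates, and one detour for each phase $r$. This detour has $\beta r+\beta^2r^2$ internal nodes, with two exceptions. In the rings $A_i$ of a marked group it has one more. In the rings $A_i$ of a leading group it has
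$$\rho-\mu_r-(J-1)(\beta r+\beta^2r^2)$$
internal nodes, a number in $(\rho/2,\rho]$. A ring has at most $2\ell<p$ nodes, so a group uses at most $40g$ nodes.

Label the nodes of the group by pairs $(i,a)$. For each such node and each $r$, link gate $a$ of $A_i$ to gate $a$ of $B_{i+r}$, and that gate to gate $a$ of $A'_i$. Represent an arc $(u,v)$ of $D$ by a link from the $A'$-gate of $u$ to the $A$-gate of $v$.

Every pass through a ring has between $\ell$ and $\ell+\rho$ nodes, so a $p$-cycle makes exactly $J$ passes. Its detours then have $\rho$ internal nodes in total. Exactly one pass is through an $A$-ring of a leading group, since none would give too few nodes and two would give too many. Let $r$ be its phase, and $r_1,\dots,r_{J-1}$ the other phases. Comparing digits in base $\beta$ shows that there are $\mu_r$ marked $A$-passes, that $\sum r_h=(J-1)r$, and that $\sum r_h^2=(J-1)r^2$. Hence $\sum(r_h-r)^2=0$, and all phases agree.

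Now sum $(j-i-r)^2$ over the used links between a ring $B_j$ and a ring $A_i$ or $A'_i$. This sum is linear: $(j-i)^2$ depends only on a link, and each remaining term depends only on a detour. Impose that it is zero. Each triple of passes is then the route of a single node $v$ of $D$ in phase $r$. Let $\eta_{v,r}$ be this route; its link from $A_i$ to $B_{i+r}$ is its own. Statements (a)–(c) follow. □

On this face, any sum of terms each depending on an arc of $C$, or on a node of $C$ and the phase, is linear. We can also forbid any node in any phase.

**Theorem 9.** *There is an absolute constant $p_0$ such that the following holds for large $n$ and $p_0\le p\le\sqrt n$. For some $q\ge p^{1/31}/2$ and some $b$ with $bq=\Omega(n^2)$, each pattern of Lemma 5 has its chain of length $b$ realized by a face of $Q$.*

**Proof.** Let $q$ be the largest power of two with $q^{31}\le p$, and put $k=2q+1$. Let $M=\Theta(n)$ be a power of two, small enough for the construction below to fit. Put $H=M/8q$ and $h=H/4q$.

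*Windows.* A *step* is a pair $(x,d)$, with position $0\le x<M$ and even jump $0\le d\le M$. For even $d<M$, put
$$\tau=h\lfloor d/h\rfloor-H-1,\qquad\delta=d-\tau .$$
Then $\delta$ is odd and $H<\delta<H+h$. For $0\le j<M/(k-1)$, the *window* $(d,j)$ consists of the $k$ steps with positions
$$x_i=(j(k-1)+i)\delta\bmod M\qquad(0\le i<k).$$
All its jumps equal $d$, except that the last equals $d+\varepsilon$, where $\varepsilon=2$ for the largest $j$ and $\varepsilon=0$ otherwise.

In lexicographic order, the last step of each window is the first step of the next. All other steps are distinct, since $\delta$ is invertible modulo $M$. There are $b=M^2/4q$ windows. In each, identify $\alpha$ with step $0$, the inner elements with steps $1,\dots,q$, and $\omega$ with step $k-1$. This gives a chain of length $b$.

Put $\sigma=k\delta+\varepsilon$ and $x_k=(x_0+\sigma)\bmod M$. We have $\sigma<M/2$. The pair $(x_0,x_k)$ depends only on $(\delta,j)$ and determines $\delta$, $j$ and $\varepsilon$.

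*The graph.* Let $D_0$ have nodes $P(x),X_0(x),X_1(x),W(x)$ for $0\le x<M$, and $Y(y),Z(y)$ for $0\le y<2M$. Its arcs are:

- $P(x)\to X_t(x)\to Y(x+d)$, for each step $(x,d)$ and $t\in\{0,1\}$;
- $Y(y)\to Z(u)$ and $Z(u)\to P(u\bmod M)$, for all $y,u$;
- $W(x)\to P(x)$, and a *closing arc* $P(x_k)\to W(x_0)$ for each $(\delta,j)$.

Form $D$ by replacing each node $v$ by a path $v^-v^0v^+$, replacing each arc $(u,v)$ by $u^+v^-$, and allowing all of these in both directions.

A phase is a triple consisting of a value of $\tau$, a multiple $c$ of $h$ in $[0,M)$, and one of the slices of the pattern. So $R=O(q^5)$. Put $K=3(4k+2)$; then $p\ge(5KR)^5$ if $p_0$ is large. Let the middle nodes for $W$ be leading and those for $X_1$ be marked, and let $\mu_r$ be the cardinality prescribed by the slice. Groups are intervals of at most $g$ labels among nodes with the same letter, subscript and superscript. Lemma 8 now applies using $O(M)$ nodes.

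A cycle visiting $v^0$ visits $v^-$ and $v^+$; impose the converse. Each remaining cycle is a cycle of $D_0$, traversed forwards or backwards. In $D_0$ it has the form
$$W(x_0),\ P(x_0),\ \bigl(X_{t_i}(x_i),\ Y(y_i),\ Z(u_i),\ P(x_{i+1})\bigr)_{i=0}^{k-1}.$$
Write $[x]=(x-c)\bmod M$. Forbid $W(x)$ unless $[x]<h$. We impose three more inequalities, none of which depends on the direction of traversal.

First impose $\sum(y_i-u_i-\tau)^2\ge0$, which is linear after expansion. The odd integers $\delta_i=y_i-x_i-\tau$ now satisfy $x_{i+1}\equiv x_i+\delta_i$. Hence $\sum\delta_i\equiv\sigma\pmod M$, where $\sigma$, $\delta$ and $\varepsilon$ are read from the closing arc.

Second, we have $\sum|\delta_i|\ge\sigma$ and $(|\delta_i|-\delta)(|\delta_i|-\delta-2)\ge0$. Therefore
$$\sum\delta_i^2\ge(2\delta+2)\sigma-k\delta(\delta+2).$$
Both sides are linear. Imposing this inequality forces $\sum\delta_i=\sigma$ and $\delta_i\in\{\delta,\delta+2\}$.

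Third, impose
$$\sum_{i=0}^k[x_i]-(k+1)[x_0]\ge\binom{k+1}2\delta+\varepsilon .$$
The left side equals $\sum_i(k-i)\delta_i$, so this puts the exceptional step, if any, last. The cycle now follows the window $(\tau+\delta,j)$.

Along a window, $\lfloor[x_i]/H\rfloor=i$ for $i<k$. If the slice has bounds $S_0\subseteq S_1$, forbid $X_0(x)$ when this index is in $S_0$, and forbid $X_1(x)$ when it is not in $S_1$. The set $S=\{i:t_i=1\}$ then belongs to the slice. Conversely, every window and every set of the pattern occur in both directions, in a common phase. Indeed, labels of the same kind in a window differ by at least $H-1>g$, so Lemma 8(b) applies.

*Realization.* Identify the step $(x,d)$ with the forward arc $X_1(x)^+\to Y(x+d)^-$. Backward cycles avoid these arcs, so (i) holds. For a fixed window, let $C_S^+$ and $C_S^-$ be the forward and backward cycles for $S$ in a common phase. They visit the same nodes of $D$, so the vectors $\eta_{v,r}$ cancel in their difference. Consequently
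$$(C_S^+-C_S^-)-(C_\emptyset^+-C_\emptyset^-)=\sum_{e\in S}\xi_e .$$
Here, for $e=(x,d)$, the vector $\xi_e$ is the path of $D$ from $P(x)^+$ to $Y(x+d)^-$ through $X_1$, minus the one through $X_0$, minus the reversal of this difference. It depends only on $e$. This proves (ii). □

### 3.3. Long cycles

To attain Hadamard's bound, almost all arcs must belong to the chain, and $q$ must be nearly $p$. We use $o(n)$ nodes to control the others.

**Theorem 10.** *Let $\lambda=\lceil\log_2n\rceil$, with $n$ large and $\lambda^{10}\le p\le n$. For some $q\ge p/5\lambda^7$ and some $b$ with $bq\ge(1-O(1/\lambda))m$, each pattern of Lemma 5 has its chain of length $b$ realized by a face of $Q$.*

**Proof.** Put $s=\lambda^2$. Let $L$ be the least nonnegative integer for which
$$N=\left\lfloor\frac{(1-2/\lambda)n}{2^Ls(s+9)}\right\rfloor\le\frac p{\lambda^6}.$$
Then $1\le L\le\lambda$ and $N\ge p/2\lambda^6-1$. Let $q$ be the largest power of two not exceeding $N/\lambda$.

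*Data rings.* There are $N$ *regions*, numbered $1,\dots,N$. Each has a ring $(w,r)$ for every address $w\in\{0,1\}^L$ and every row $r\in\{1,\dots,s\}$. The nodes of a ring are $0,\dots,s+8$ in cyclic order. It has an *idle gate* $\{s+3,s+4\}$ and a *spare gate* $\{s+6,s+7\}$. Any two nodes with numbers in $\{1,\dots,s+1\}$ that lie in different regions are joined by a *data edge*. Call nodes $2,\dots,s+1$ *real*. Each region has $k=2^Ls^2$ real nodes, and $Nk=(1-O(1/\lambda))n$.

*The chain.* Set aside the first $2q$ and the last $2q$ regions. Among the others, divide the pairs $i<i'$ with any given sum into runs of $q$ consecutive pairs, discarding fewer than $q$. Call a run, directed from $i$ to $i'$, a *frame*. In the directed case its reversal is also a frame.

For each frame and each $a,a'\in\{1,\dots,k\}$, take the $q$ arcs from the $a$th real node of a tail region to the $a'$th real node of its partner. These are the inner elements of one copy of the pattern, ordered by their tails. Different copies are disjoint. Since $q\le N/\lambda$, their number $b$ satisfies $bq\ge(1-O(1/\lambda))m$.

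The $b+1$ inputs and outputs are distinct arcs between real nodes of the regions set aside, taken in lexicographic order. Those with even index go from the first $q$ regions to the last $q$. Those with odd index go from the next $q$ regions to the $q$ regions before the last $q$. There is room, because $b\le N^2k^2/q<q^2k^2$.

The $q+2$ arcs of a copy thus match $2q+4$ *active* regions in nested fashion: the first with the last, the second with the second last, and so on. Among all perfect matchings of these regions, the nested one uniquely minimizes $\sum ii'$. Indeed, if the smallest number $i$ is matched to $j'$ and the largest number $i'$ to $j$, rematching lowers the sum by $(j-i)(i'-j')>0$. Let $V$ denote the minimum.

*The circuit.* Each region has the following *lanes*, each of which is on or off:

- an out-lane and an in-lane for each column $j\in\{0,\dots,s\}$;
- an idle lane for each row;
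- an address lane $(l,t)$ for each $1\le l\le L$ and $t\in\{0,1\}$.

A Boolean circuit takes as input the number of a copy, an input to the circuit of Lemma 5 specifying a set $S$, and a switch bit $\mu$. An invalid copy number is treated as 1. Suppose that an arc $e$ of this copy has an end at node $j+1$ of ring $(w,r)$. In that region the circuit turns on the address lanes $(l,w_l)$ and the idle lanes other than $r$. At the head of $e$ it turns on in-lane $j$. At the tail it turns on out-lane $j$ if $\mu=1$ and $e\in S$, and out-lane $0$ otherwise. All other lanes are off. The circuit also computes $V$ in binary.

The switch is used only at the end. Each out-lane receives the value $v\oplus(\mu\wedge v')$, where $v$ is its value for $\mu=0$ and $v'$ indicates whether that value changes.

In all, $O(N\lambda^3)$ binary operations suffice. The $O(N\lambda)$ frames are read from a table, and the indicator of $S$ is shifted to the tail regions by a barrel shifter. Each region then needs a bounded number of arithmetic operations on $O(\lambda)$-bit numbers and $O(s)$ comparisons.

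*The controller.* The controller consists of gates in rings of nine nodes. Each such ring has a spare gate and at most two other gates, which are then said to *conflict*. A *stage* has an entry gate and an exit gate, both forced to be used. The stages are linked cyclically, each exit to the next entry.

Each input and each operation of the circuit has a stage. Between its entry and exit there is one route for each row of its truth table. For each wire, and each pair of routes at its two ends that disagree on its value, insert a conflicting pair of gates into those routes. To *guard* a path by a value of a wire, insert conflicting pairs in the same way between the path and all routes producing the opposite value. Finally, pad the routes of each stage to equal length. Every cycle now describes a computation of the circuit. All wire values, and hence $V$, are linear functions of the cycle.

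Each lane is a binary tree of gates, indexed by the strings of length at most $L$, or of length less than $l$ for an address lane $(l,t)$. In-lanes are directed towards the root, and all other lanes away from it. A path attached at the root is guarded by the lane being on. Each lane other than an in-lane starts at the entry of a stage of its own. That stage also has a bypass, guarded by the lane being off. The remaining connections are as follows.

- Leaf $w$ of address lane $(l,t)$ continues to the exit of its stage along a path. This path has one gate in conflict with gate $w\bar t$ of each lane of the region that has such a gate, where $\bar t=1-t$.
- Leaf $w$ of idle lane $r$ continues through the idle gate of ring $(w,r)$ to the exit of its stage.
- Leaf $w$ of out-lane $j$ has a link to node $j$ of every ring with address $w$ in its region. Leaf $w$ of in-lane $j$ has a link from each of these nodes.
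- The end of each in-lane has a *return link* to the exit of every out-lane stage in the other regions.

The controller has $O(N\lambda^3+Ns2^L)=O(n/\lambda^2)$ nodes.

*The face.* There are $q+2$ out-lanes that are on. The exits of their stages must be reached by return links, so all $q+2$ in-lanes that are on are used. By induction on $l$, the address lanes confine all lanes of an active region to prefixes of the intended address $w$. The idle lanes occupy every ring with that address except the intended one. The out-lane or in-lane of the region therefore meets this ring, at node $j$, where $j$ is its column.

The other end of the pass is adjacent to node $j$. It must carry a data edge, since no other in-lane or out-lane of the region is on. Thus at least $q+2$ data edges are used; impose equality. They now form a perfect matching of the active regions, and so do the return links.

Impose $\sum ii'\ge V$ for each of these two matchings, making both nested. Next, each end of a used data edge has number at most $j+1$. Impose the sum of these bounds, which is linear because $j$ is determined by a link.

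Each visit to the data edges now returns to the stage from which it started. It uses the arc $e$ if $\mu=1$ and $e\in S$. Otherwise it uses the arc to the head of $e$ from node 1 of the tail ring, which is not in the chain. Conversely, every input to the circuit gives exactly one cycle of this kind, apart from the length requirement. It has at most $\Lambda=O(N\lambda^4)=O(p/\lambda^2)$ nodes. Changing $\mu$ changes neither its length nor the set of data rings it visits.

*Adjusting the length.* To *sweep* a collection of rings, insert a row of ordinary nodes between the last stage and the first. For each swept ring, join two consecutive nodes of the row both directly and through its spare gate, and force the ring to be visited. The spare gate is then used precisely when the ring is otherwise unused.

Order the rings into items: first all controller rings together, then the data rings one at a time. Let $n_i$ count the nodes of the first $i$ items and of the row needed to sweep them. Let $n^*$ be this number for all items, so that $n^*\le n-n/\lambda$. Make the remaining $n-n^*$ nodes into a path leading to the first stage. Link the last node of the row to every node of this path and to the first stage. Any number of padding nodes from $0$ to $n-n^*$ can then be used, in exactly one way.

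If $n^*\le p$, sweep all items and use $p-n^*$ padding nodes. Otherwise sweep the first $i$ items, where $i$ is largest with $n_i\le p-\Lambda$. The length without padding is at most $p$, and falls short of $p$ by at most $\Lambda+n_{i+1}-n_i=O(n/\lambda^2)$. In either case, every input gives exactly one $p$-cycle, and its padding does not depend on $\mu$.

*Realization.* Condition (i) has been established. Fix a copy and a set $S$, and let $C^0,C^1$ be the cycles for the two values of $\mu$. The switch changes its own stage and the stages computing $\mu\wedge v'$. For $v'=0$ these changes are fixed vectors. Every further change concerns the two switched out-lanes of some $e\in S$, together with their operations, tail ring, data edge and return link. Those changes depend only on $e$. The use of the spare gates is an affine function of the rest of the cycle. Hence
$$C^1-C^0=\xi+\sum_{e\in S}\xi_e$$
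for vectors $\xi$ and $\xi_e$ that do not depend on the input. Taking $S=\emptyset$ shows that $\xi$ is the difference of two vertices disjoint from the chain. This proves (ii). □

### 3.4. Proofs of the main theorems

By Lemmas 4 and 5, whenever both chains of length $b$ are realized,
$$\Delta(Q)\ge(q/32)^{bq/2}/2p,\qquad f(Q)\ge(q/3)^{bq}. \tag{3}$$

**Proof of Theorem 2.** The bound is trivial for $p<\lambda^{10}$. Otherwise apply Theorem 10. Since $\log_2q\le\lambda$, replacing $bq$ by $m$ in (3) changes the bounds by a factor $2^{O(m)}$. Thus, for an absolute constant $c_1>0$,
$$\Delta(Q)\ge(c_1p/\lambda^7)^{m/2},\qquad f(Q)\ge(c_1p/\lambda^7)^m. \tag{4}$$
This gives the stated bound for large $n$, and Lemma 3 gives the asymptotic formula. □

**Proof of Theorem 1.** The upper bounds are Lemma 3. Enlarge $p_0$ so that $q/32\ge p^{1/40}$ in Theorem 9. For the finitely many $p<p_0$, use Theorem 7. For $p_0\le p\le\sqrt n$, use Theorem 9 and (3). For $p>\sqrt n$, use (4). □

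## 4. Facets of related polytopes

The lower $p$-cycle polytope of [8] is the convex hull of the cycles with at most $p$ arcs. Its undirected version is the cardinality constrained circuit polytope. For $p=n$ these are the cycle and circuit polytopes.

**Corollary 11.** *Theorems 1 and 2 hold for the lower $p$-cycle polytope and the cardinality constrained circuit polytope. The ATS and cycle polytopes have $\Delta=n^{(1/2+o(1))n^2}$. The symmetric traveling salesman and circuit polytopes have $\Delta=n^{(1/4+o(1))n^2}$.*

**Proof.** Each of these polytopes has the corresponding $Q$ as a face. Every facet of a face is cut out by a facet of the whole polytope, so the lower bounds carry over. Lemma 3 supplies the upper bounds. □

Frank and Tardos [7] showed how to replace arbitrary rational costs, in polynomial time, by equivalent integer costs of polynomial length. Our results give the length needed to preserve the set of optimal cycles.

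**Corollary 12.** *Let $B(n,p)$ be the least integer such that every real cost vector has the same optimal $p$-cycles as some integral vector with entries of absolute value at most $B(n,p)$. Then*
$$\Delta(Q)\le B(n,p)\le m\Delta(Q).$$
*In particular, $(\tfrac12+o(1))n^2\log_2n$ bits per arc are necessary and sufficient, in the worst case, to preserve the optimal tours of an ATS instance.*

**Proof.** For the lower bound, take a cost vector whose optimal face is a facet. For the upper bound, every nonempty face is an intersection of at most $m$ facets; add their inequalities. □

Finally, we return to the hope of describing $Q_p^n$ for fixed $p$. Theorem 8 of [8] lifts facets by cloning a node. One might expect all facets to arise in this way from a finite list of primitive ones. This fails for every $p\ge3$.

**Corollary 13.** *There is an absolute constant $c'>0$ such that, for large $n$ and $3\le p\le n$, some facet of $Q_p^n$ cannot be obtained by repeated cloning and renumbering from a facet of any $Q_p^{n'}$ with $n'\le c'n$.*

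**Proof.** Equivalent inequalities have equivalent clones. By Lemma 3, at most
$$n\,(e(p+1))^{(c'n)^2}\,n^n\,n!$$
facets arise in this way. For small $c'$ and large $n$, this is less than $p^{cn^2}$. □
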